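\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TO}{\mathcal{T}_{\Omega}}
\newcommand{\SO}{\mathcal{S}_{\Omega}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Sharp Thresholds for Rank Determination in Low-Rank Data Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic matrix or tensor of unknown rank is observed on a subset of its entries. Ashraphijuo, Wang and Aggarwal gave sufficient conditions under which a completion of rank $r$ proves that the unknown rank is at most $r$. We find the sharp threshold for this property under uniform sampling, for square matrices and for $n\times\cdots\times n$ CP tensors of every order $d$, at both fixed and growing rank. For fixed $r$ with $(d,r)\ne(2,1)$, the threshold is $\lambda_{d,r}n$ entries, with an explicit constant $\lambda_{d,r}$. For growing $r$, it is the number $D_r$ of degrees of freedom, within a window $O(r\sqrt n+ne^{-r/4})$. We also find, for every rank, the sharp threshold at which rank minimization returns the data itself as its only solution. For matrices of arbitrary shape we give explicit non-asymptotic bounds.

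\begin{IEEEkeywords}
Low-rank data completion, rank determination, CP rank, generic completion rank, sharp threshold, matroid.
\end{IEEEkeywords}
\end{abstract}

\section{Introduction}

Most guarantees for matrix and tensor completion take the rank as known. When it is not, one can compute a completion of small rank $r$ and ask whether this proves that the true rank $r^*$ is at most $r$. For generic matrices the question was raised by Pimentel-Alarc\'on and Nowak \cite{PN}. Ashraphijuo, Wang and Aggarwal \cite{AWA}, building on \cite{PBN}, proposed finite completability at rank $r$ as a sufficient condition, and derived bounds on the sampling probability $p$. For an $n_1\times n_2$ matrix they need $r\le n_1/6$, $n_2\ge r(n_1-r)$ and $p>n_1^{-1/4}$, so that a square matrix is covered only for $r=1$. For a CP tensor of order $d$ and side $n$ they need $r\le n/6$ and more than $n^{(3d+2)/4}$ entries.

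In this paper we replace these sufficient conditions by sharp thresholds. Let $m=pn^d$ be the expected number of observed entries, and let $D_r$ be the number of degrees of freedom at rank $r$.
\begin{itemize}
\item If $r\to\infty$ at any speed, a rank-$r$ completion starts to certify $r^*\le r$ at $m=D_r+O(r\sqrt n+ne^{-r/4})$ (Theorem \ref{thm:grow}). For $n\ll m\ll n^{3/2}$ this gives the largest certifiable rank exactly, apart from borderline values of $m$ (Corollary \ref{cor:tau}).
\item If $r$ is fixed and $(d,r)\ne(2,1)$, the threshold is $m\sim\lambda_{d,r}n$ (Theorem \ref{thm:fixed}). This is smaller, by a factor of order $\log n$, than any criterion based on finite completability can give.
\item Data of rank $r$ becomes its own unique minimum-rank completion at $m\sim\max\{D_r,n\lambda_*\}$, where $\lambda_*>r$ solves $\lambda_*-r-r\log(\lambda_*/r)=\log n$ (Theorem \ref{thm:complete}).
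\end{itemize}
Theorem \ref{thm:matrix} treats rectangular matrices with an arbitrary number of samples in each column. In each result one direction follows by counting. The work lies in showing that a random pattern contains essentially no more redundancy than counting forces.

The closest later results are the following. Hamaguchi and Tanigawa \cite{HT}, adapting \cite{LNPR}, proved unique completability from $(1+o(1))n\log n$ entries for tensors of \emph{constant} rank. Pfister, Sprumont and Z\'emor \cite{PSZ} proved that the dual of the tensor product of two random binary codes of constant rates achieves capacity under erasures. Tangent spaces of low-rank matrix varieties have this dual tensor form, so we regard the leading term of the finite completability threshold for square matrices of rank \emph{proportional to $n$} as theirs. In the parallel setting of Euclidean rigidity of graphs, Peled \cite{Peled} showed by spectral methods that dependence in a \emph{fixed} dimension begins at the orientability threshold. The case $d=2$ of Theorem \ref{thm:fixed} is the matrix analogue of his theorem, and the case $r=1$ is an analogue of the XORSAT threshold \cite{PS}. For growing dimension, Krivelevich, Lew and Michaeli \cite{KLM} conjectured that the parameter count governs the rigidity of random graphs, and Peled and Peleg \cite{PP} proved this for $p=o(n^{-1/2})$. Our results hold for all densities, all growth rates of the rank and all orders $d$. To our knowledge, the sharp thresholds for tensors of growing rank, and the window in Theorem \ref{thm:grow} even for matrices, are new.

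We use the matroid description of completion from \cite{SC,KTT}. The main idea can be seen in one column of a matrix. Reveal its entries in random order. The first $r$ are never redundant, and after that each is at least as likely to be redundant as the one before. So if we discard some columns and sample the others more densely, keeping the number of entries beyond the first $r$ per column fixed on average, the expected redundancy can only grow. Repeating this leads to a smaller, fully observed array, whose redundancy is known. Measuring the contribution of a vertex through a random ordering is an idea from rigidity theory \cite{Vil,PP}. The derivative identity \eqref{eq:russo} underlies the area theorem of coding theory \cite{MMU}, and comparing consecutive system sizes follows the cavity scheme of \cite{ASS}. Our contribution is the slice inequality of Lemma \ref{lem:slice} and the comparison arguments built on it.

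Section \ref{sec:model} sets up the models. Section \ref{sec:scalar} treats rank determination for matrices and CP tensors. Section \ref{sec:complete} treats recovery of the data, and Section \ref{sec:concl} concludes.

\section{Data Models and Problem Statement}\label{sec:model}

\subsection{Matrix and Tensor Models}

Fix $d\ge2$. Entries are indexed by the \emph{box} $\Gamma=[n_1]\times\cdots\times[n_d]$. A \emph{slice} is the set of entries with one prescribed coordinate, so for $d=2$ it is a row or a column. The tensors of CP rank at most $r$ are the values of
\[
\varphi_r(\mathbf a)=\sum_{l=1}^r\mathbf a_1^l\otimes\cdots\otimes\mathbf a_d^l .
\]
Each slice carries $r$ of the parameters $\mathbf a$, and they affect only the entries of that slice.

The data is $\cU=\varphi_{r^*}(\mathbf a)$, where the real factors $\mathbf a$ have a joint density. We assume that $r^*$ does not exceed the generic rank of the box, so that $\cU$ has rank $r^*$ with probability one. The sampling pattern is a set $\Omega\subseteq\Gamma$ independent of $\cU$, and $\cU_\Omega$ is the restriction of $\cU$ to $\Omega$. A \emph{completion} is a tensor with the same restriction.

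For $A\subseteq\Gamma$, let $V_r(A)\subseteq\CC^A$ be the Zariski closure of the set of restrictions of tensors of rank at most $r$. Define
\[
\rho_r(A)=\dim V_r(A),\qquad s_r(A)=|A|-\rho_r(A).
\]
We call $s_r(A)$ the \emph{redundancy} of $A$. The number of degrees of freedom is
\[
D_r=r\sum_{i=1}^dn_i-c_r,\qquad
c_r=\begin{cases}r^2,&d=2,\\ r(d-1),&d\ge3.\end{cases}
\]
For $d=2$ we take $r\le\min\{n_1,n_2\}$, and then $\rho_r(\Gamma)=D_r$. In all cases $\rho_r(A)\le D_r$.

The number $\rho_r(A)$ is the rank of the rows indexed by $A$ in the Jacobian of $\varphi_r$ at a generic point. Hence $\rho_r$ is the rank function of a matroid. It is invariant under permutations of parallel slices and does not depend on the box containing $A$. We write $\cl$ for its closure, and a \emph{circuit} is a minimal set of positive redundancy. For $e\notin A$,
\begin{equation}\label{eq:incr}
s_r(A\cup\{e\})-s_r(A)=\mathbf 1\{e\in\cl(A)\},
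\end{equation}
and the right side is nondecreasing in $A$.

\subsection{Problem Statement}

Following \cite{AWA}, let $\SO$ be the set of ranks at which $\Omega$ is finitely completable, that is, $\rho_r(\Omega)=\rho_r(\Gamma)$. If $r^*\notin\SO$, the constant rank theorem gives infinitely many real completions of rank at most $r^*$.

We ask for which $\Omega$ a completion of rank $r$ implies $r^*\le r$, how many random entries this takes, and how many are needed to recover $\cU$ when $r^*$ is not given. The phrase ``with probability one'' refers to $\cU$. The phrase ``with high probability'' (w.h.p.) refers to $\Omega$, as $n\to\infty$ with $d$ fixed. Logarithms are natural.

\section{Scalar-Rank Cases}\label{sec:scalar}

\subsection{Single-View Matrix}

The statements preceding Theorem \ref{thm:matrix} hold for every $d\ge2$, and we reuse them for tensors.

\subsubsection{Deterministic Rank Analysis}

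\begin{definition}
Let $\TO$ be the set of all $r\ge1$ with $s_r(\Omega)>0$. Since $\rho_r$ is nondecreasing in $r$, we have $\TO=\{1,\dots,\tau_\Omega\}$ for some $\tau_\Omega\ge0$.
\end{definition}

For nonempty $\Omega$, the number $\tau_\Omega+1$ is the generic completion rank of \cite{BBS}. The next theorem says that $\TO$ is exactly the set of certifiable ranks. It rests on the classical fact that secant varieties grow strictly until they fill their span, and we claim no novelty for the argument.

\begin{theorem}\label{thm:det}
Let $1\le r<r^*$.

(i) If $r\in\TO$, then with probability one there is no real or complex completion of rank at most $r$.

(ii) If $r\notin\TO$, then with probability one there is a complex completion of rank at most $r$. There is a real one for all factors $\mathbf a$ in a nonempty open set.
\end{theorem}

\begin{proof}
Write $V_j=V_j(\Omega)$. If $V_r=V_{r+1}$, then $V_r+V_1\subseteq V_r$. Since $V_1$ contains the coordinate axes, this forces $V_r=\CC^\Omega$. So in case (i) we have $V_r\subsetneq V_{r^*}$, and some polynomial vanishes on $V_r$ but not on $V_{r^*}$. Its value at $\cU_\Omega$ is a nonzero polynomial in $\mathbf a$, and is nonzero with probability one.

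In case (ii), $V_r=V_{r^*}=\CC^\Omega$. By Chevalley's theorem the restrictions of complex tensors of rank at most $r$ contain a nonempty Zariski open set, which contains $\cU_\Omega$ with probability one. The Jacobian rows indexed by $\Omega$ are also independent at some real point. So the restrictions of real tensors of rank at most $r$ contain a nonempty open set $O\subseteq\mathbb R^\Omega$. The set of $\mathbf a$ with $\cU_\Omega\in O$ is open, and it is nonempty because $r^*-r$ summands may be set to zero.
\end{proof}

\begin{corollary}
If $\Omega\neq\emptyset$ and $r^*\le\tau_\Omega+1$, then with probability one the minimum rank of a completion equals $r^*$.
\end{corollary}

\begin{remark}
If $r\in\SO$ and $|\Omega|>\rho_r(\Gamma)$, then $r\in\TO$, which recovers the criterion of \cite[Theorems 1 and 2]{AWA}. The boundary case $|\Omega|=\rho_r(\Gamma)$ has to be excluded from that criterion. For example, three entries of a $2\times2$ matrix are finitely completable at rank one, yet they have a rank-one completion when $r^*=2$.
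\end{remark}

\begin{lemma}\label{lem:degree}
If a slice contains at most $r$ elements of $A$, then none of them lies in a circuit contained in $A$.
\end{lemma}

\begin{proof}
Consider the $r$ columns of the Jacobian that belong to the parameters of the slice. They vanish on rows outside the slice. On the row of an entry $e$ of the slice, they are the values of one monomial at $r$ independent generic points, and different entries $e$ give different monomials. Any $r$ or fewer such vectors are linearly independent. Hence every linear relation among the rows of $A$ has zero coefficients on the slice.
\end{proof}

\subsubsection{Probabilistic Rank Analysis}

\begin{lemma}\label{lem:mono}
Let $G$ be a set of $M$ entries of one slice, and let $A$ be disjoint from that slice. Order $G$ uniformly at random as $e_1,\dots,e_M$, and put
\[
h_j=\PP\big(e_{j+1}\in\cl(A\cup\{e_1,\dots,e_j\})\big),\qquad0\le j<M.
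\]
Then $h_j$ is nondecreasing, $h_j=0$ for $j<r$, and
\[
\E\,s_r(A\cup\{e_1,\dots,e_\ell\})=s_r(A)+\sum_{j<\ell}h_j .
\]
\end{lemma}

\begin{proof}
By exchangeability, $h_j=\PP(e_{j+2}\in\cl(A\cup\{e_1,\dots,e_j\}))\le h_{j+1}$. The other two claims follow from Lemma \ref{lem:degree} and \eqref{eq:incr}.
\end{proof}

For matrices this already gives explicit bounds, with no condition on the shape.

\begin{theorem}\label{thm:matrix}
Let $d=2$, $1\le r<\min\{n_1,n_2\}$ and $0<\epsilon<1$. Suppose that column $j$ is observed on a uniformly random set of $\ell_j$ rows, independently over $j$. Put
\[
\theta=\sum_{j=1}^{n_2}\frac{(\ell_j-r)^+}{n_1-r},\qquad b=\log\frac{n_1r}{\epsilon}.
\]

(i) If $\theta>r$, then $r\in\TO$.

(ii) If $\theta\le r-\sqrt{2rb}$, then $r\notin\TO$ with probability at least $1-\epsilon$.

(iii) If every $\ell_j\ge r$ and $\theta\ge r+\sqrt{2rb}+2b$, then $r\in\SO$ with probability at least $1-\epsilon$.
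\end{theorem}

\begin{proof}
(i) Let $J$ be the number of columns with $\ell_j>r$, so that $J\ge\theta>r$. These columns contain $rJ+\theta(n_1-r)$ observed entries, whose matroid rank is at most $rJ+r(n_1-r)$.

For the other parts, let $\theta_j=(\ell_j-r)^+/(n_1-r)$. Condition on all columns but the $j$-th. By Lemma \ref{lem:mono}, the expected redundancy is a convex function $f$ of $\ell_j$ that is constant on $\{0,\dots,r\}$. Therefore
\[
f(\ell_j)\le(1-\theta_j)f(0)+\theta_jf(n_1).
\]
So the expected redundancy does not decrease if column $j$ is instead fully observed with probability $\theta_j$, and unobserved otherwise. Make this change in each column in turn. The number of full columns is then a sum $B=\sum_jB_j$ of independent Bernoulli variables, with $\E B=\theta$. A full $n_1\times B$ matrix has redundancy $(n_1-r)(B-r)^+$. Hence
\begin{equation}\label{eq:jensen}
\E\,s_r(\Omega)\le(n_1-r)\,\E(B-r)^+ .
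\end{equation}

(ii) By the Chernoff bound,
\[
\E(B-r)^+\le\sum_j\theta_j\PP(B-B_j\ge r)\le r\,\PP(B\ge r)\le re^{-(r-\theta)^2/(2r)}\le re^{-b}.
\]
Now apply \eqref{eq:jensen} and Markov's inequality.

(iii) Here $D_r-\rho_r(\Omega)=s_r(\Omega)-(n_1-r)(\theta-r)$. By \eqref{eq:jensen}, this nonnegative integer has mean at most
\[
(n_1-r)\,\E(r-B)^+\le n_1r\,e^{-(\theta-r)^2/(2\theta)}\le n_1re^{-b}=\epsilon. \qedhere
\]
\end{proof}

\begin{remark}
The hypotheses of \cite[Lemma 3]{AWA} force $\theta>r\max\{r,6\log(n_1/\epsilon)\}$, whereas the transition is at $\theta\approx r$. For a $300\times15000$ matrix and $r=44$, that paper obtains confidence about $0.6$ from $54\%$ of the entries. By part (i), $45$ entries per column, or $15\%$, always suffice.
\end{remark}

\subsection{CP-Rank Tensor}

From now on $\Gamma=[n]^d$ with $d\ge2$, so square matrices are included. Each entry is observed independently with probability $p$, and $m=pn^d$. Note that $rn\le D_r\le drn$ and $c_r\le D_r$ for $n\ge2$.

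For any box with $N$ entries sampled in this way, let $\sigma(p)$ be the expected redundancy. By symmetry, $h(p)=\PP(e\in\cl(\Omega\setminus\{e\}))$ does not depend on the entry $e$. Differentiating and using \eqref{eq:incr} gives
\begin{equation}\label{eq:russo}
\sigma'(p)=Nh(p).
\end{equation}
Since $h$ is nondecreasing, $\sigma$ is convex. The next lemma bounds the redundancy added by a whole slice in terms of $h$.

\begin{lemma}\label{lem:slice}
In the setting of Lemma \ref{lem:mono}, let $M>r$ and $0<p<1$. Let $G_p$ contain each element of $G$ independently with probability $p$. Let $Z\sim\Bin(M,p)$, $Z'\sim\Bin(M-1,p)$, $\delta=\PP(Z'<r)$ and
\[
h=\frac1M\sum_{e\in G}\PP\big(e\in\cl(A\cup(G_p\setminus\{e\}))\big).
\]
Then
\begin{equation}\label{eq:slice}
\E\,s_r(A\cup G_p)-s_r(A)\le\frac{\E(Z-r)^+}{1-\delta}\,h .
\end{equation}
If $\lambda=Mp\ge r$, the right side is at most $(\lambda-r)h+\lambda\delta$.
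\end{lemma}

\begin{proof}
By Lemma \ref{lem:mono}, the left side equals $\sum_{j\ge r}\PP(Z>j)h_j$. Also $h=\sum_{j\ge r}\PP(Z'=j)h_j$. The ratio
\[
w_j=\frac{\PP(Z>j)}{\PP(Z'=j)}=\frac{Mp}{j+1}\cdot\frac{\PP(Z\ge j+1)}{\PP(Z=j+1)}
\]
is nonincreasing in $j$, because the binomial distribution is log-concave. Since $h_j$ is nondecreasing, $w_{Z'}$ and $h_{Z'}$ have nonpositive covariance conditionally on $Z'\ge r$. Thus
\[
\sum_{j\ge r}\PP(Z>j)h_j\le\Big(\sum_{j\ge r}\PP(Z>j)\Big)\bar h,\qquad
\bar h=\E[h_{Z'}\mid Z'\ge r]=\frac h{1-\delta},
\]
which is \eqref{eq:slice}. For the last claim, use $\E(Z-r)^+\le\lambda-r+r\delta$, together with $\bar h\le1$ and $\bar h=h+\delta\bar h\le h+\delta$.
\end{proof}

The following lemma shows that a small redundancy disappears when $p$ is slightly reduced.

\begin{lemma}\label{lem:sprinkle}
Suppose that $(d,r)\ne(2,1)$, $0<p<p_0\le1$ and $pn^d\le drn$. At sampling probability $p$,
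\[
\PP(r\in\TO)\le\frac{C\sigma(p_0)}{n^d(p_0-p)}+o(1),
\]
where $C$ depends only on $d$, and $o(1)$ is uniform in $r,p,p_0$.
\end{lemma}

\begin{proof}
For a circuit, let $k$ be the largest number of parallel slices that it meets. It lies in a product of $d$ sets of size $k$, and by Lemma \ref{lem:degree} it has at least $(r+1)k$ elements. Put $x=k/n$. The probability that some such product contains $(r+1)k$ observed entries is at most
\[
(e/x)^{dk}\,(ed\,x^{d-1})^{(r+1)k}\le(C'x^{1/3})^{(r+1)k},
\]
since $d-1-d/(r+1)\ge1/3$. Choose $c>0$ with $C'c^{1/3}\le1/2$. The sum of these bounds over $k\le cn$ is $o(1)$ by dominated convergence. So w.h.p.\ every circuit in $\Omega$ has at least $crn$ elements.

By \eqref{eq:russo}, $p\sigma'(p)$ is the expected number of elements of $\Omega$ that lie in circuits of $\Omega$. Hence $p\sigma'(p)\ge crn(\PP(r\in\TO)-o(1))$. Convexity gives $\sigma(p_0)\ge(p_0-p)\sigma'(p)$, and the claim follows from $pn^d\le drn$.
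\end{proof}

\subsubsection{Growing Rank}

We need the dimension of a fully observed tensor. The first statement below is Theorem 1.1(1) of Blomenhofer and Casarotti \cite{BC}, applied to the cone of rank-one tensors.

\begin{lemma}\label{lem:BC}
Let $d\ge3$, let $\Gamma'$ be a box with $N$ entries whose sides add up to $t$, and put $v=t-d+1$. Then $\rho_j(\Gamma')=jv$ for all $1\le j\le N/v-v$. Consequently, for every $r$,
\[
\rho_r(\Gamma')\ge\min\{rt-c_r,\;N-t^2\}.
\]
\end{lemma}

The consequence follows from monotonicity in $r$ and $\lfloor N/v-v\rfloor v\ge N-v^2-v\ge N-t^2$.

For $x\ge r$, put
\[
I_r(x)=x-r-r\log(x/r).
\]
The function $I_r$ is convex, and $I_r(x)/x$ is an increasing function of $x/r$. A binomial variable of mean $x\ge r$ is at most $r$ with probability at most $e^{-I_r(x)}$. The following proposition is our main estimate.

\begin{proposition}\label{prop:main}
Fix $d\ge2$, $q\ge1$ and $0<\gamma\le1/4$. There are constants $C,n_0$ such that the following holds for $n\ge n_0$. Let $r\ge1$, with $r<n$ if $d=2$, and let $R\ge r$ be real. Put $W=R\sqrt n$ and $I=I_r((1-\gamma)dR)$. If $Y=m-dRn+c_r>0$, then
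\[
\E[D_r-\rho_r(\Omega)]\le CW(W/Y)^q+Cn(1+I)e^{-I}+C/n .
\]
\end{proposition}

\begin{proof}
Let $t_0=2r$ if $d=2$, and $t_0=d$ otherwise. Choose nested boxes $\Gamma_{t_0}\subset\dots\subset\Gamma_{dn}=[n]^d$ such that the sides of $\Gamma_t$ add up to $t$ and differ by at most one. Put $N_t=|\Gamma_t|$ and $k_t=\lceil t/d\rceil$. Then $\Gamma_t\setminus\Gamma_{t-1}$ is a slice of $\Gamma_t$ with $N_t/k_t$ entries. Define the polynomials
\[
K_t(p)=rt-c_r-\E\,\rho_r(\Omega\cap\Gamma_t),\qquad Y_t(p)=N_tp-Rt+c_r .
\]
We have $Y_{t_0}(1)\le0$, and $Y_t(0)<0$ for all $t\ge t_0$. All estimates below are uniform in $r,R,t,p$.

\emph{Step 1: full boxes.} We claim that
\begin{equation}\label{eq:boundary}
K_t(1)\le(W-Y_t(1))^+ .
\end{equation}
If $d=2$, both sides of $\Gamma_t$ are at least $r$, so $K_t(1)=0$. If $d\ge3$, Lemma \ref{lem:BC} gives $K_t(1)\le(t^2-Y_t(1))^+$, which suffices when $t^2\le W$. When $t^2>W$, we have $t>n^{1/4}$ and $Rt+t^2\le t^3/\sqrt n+t^2=o(t^3)$, while $N_t\ge(t/(2d))^3$. Then $Y_t(1)\ge t^2$, so $K_t(1)\le0$.

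\emph{Step 2: removing one slice.} Suppose that $t>t_0$, $0<p<1$ and $Y_t(p)\ge W$. Write $k=k_t$, $M=N_t/k$, $\lambda=Mp$ and $\delta=\PP(\Bin(M-1,p)<r)$. Since $k^d\ge N_t\ge W$, we have $k\ge n^{1/(2d)}$. We claim that, for a constant $C_1$,
\begin{equation}\label{eq:eta}
M>r,\qquad\lambda\ge r,\qquad\lambda\delta\le\eta:=C_1(1+I)e^{-I}+n^{-2}.
\end{equation}

Assume first that $d\ge3$, or that $d=2$ and $k\ge rn^{1/10}$. Then $c_r/k=o(r)$ and $t>d(k-1)$, so
\[
\lambda\ge(Rt-c_r)/k\ge(1-o(1))dR .
\]
Also $M\ge k-1$ tends to infinity. Hence $x=(M-1)p$ satisfies $x\ge(1-\gamma)dR\ge3r/2$, and in this range $x=O(I_r(x))$. Since $(1+y)e^{-y}$ is decreasing for $y\ge0$, we get $\lambda\delta\le2xe^{-I_r(x)}\le C_1(1+I)e^{-I}$. This gives \eqref{eq:eta}.

Now let $d=2$ and $k<rn^{1/10}$. Here $M\in\{k-1,k\}$, $M\ge r$ and
\[
\sqrt n\le Y_t(p)\le(k-r)(M-r)-(1-p)kM .
\]
With $j=M-r$, this yields $j\ge n^{1/4}-1$ and $(1-p)M\le j(1-n^{-1/10})$. In particular $M>r$ and $\lambda\ge M-j=r$. The Chernoff bound gives
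\[
\delta=\PP(\Bin(M-1,1-p)\ge j)\le\exp(-jn^{-1/5}/2)\le n^{-3}.
\]
As $\lambda\le n$, \eqref{eq:eta} holds in this case too.

Apply Lemma \ref{lem:slice} to $G=\Gamma_t\setminus\Gamma_{t-1}$ and $A=\Omega\cap\Gamma_{t-1}$, and average over $A$. If $h$ is the closure probability in \eqref{eq:russo} for $\Gamma_t$, we get
\[
K_t-K_{t-1}\le r-\lambda+(\lambda-r)h+\eta .
\]
By \eqref{eq:russo}, $K_t'=N_t(h-1)$. Therefore
\begin{equation}\label{eq:pde}
K_t(p)\le K_{t-1}(p)+(\lambda-r)\frac{K_t'(p)}{N_t}+\eta .
\end{equation}

\emph{Step 3: comparison.} Choose $C_0=C_0(q)>0$ such that $(1-u)^{-q}\le(1+qu)e^{C_0u^2}$ for $|u|\le1/(2q)$. Put
\[
a_t=W^{q+1}\exp\Big(C_0\sum_{j=t_0+1}^t\big(k_j^{-1}+dn^{-1/2}\big)^2\Big).
\]
The sum is bounded in terms of $d$, so $W^{q+1}\le a_t\le CW^{q+1}$. We prove by induction on $t$ that
\begin{equation}\label{eq:compare}
K_t(p)\le a_tY_t(p)^{-q}+\eta t\qquad\text{for all }p\le1\text{ with }Y_t(p)>0 .
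\end{equation}
The case $t=dn$ is the proposition, and the case $t=t_0$ is vacuous.

Suppose that \eqref{eq:compare} holds for $t-1$ and fails for $t$. The function $K_t-a_tY_t^{-q}-\eta t$ tends to $-\infty$ as $Y_t\downarrow0$, so it attains a positive maximum at some $p$. Write $y=Y_t(p)>0$. Since $(W-y)^+\le W^{q+1}y^{-q}$, \eqref{eq:boundary} excludes $p=1$. So the derivative vanishes at $p$, that is,
\[
-K_t'(p)/N_t=qa_ty^{-q-1}.
\]
The left side is $1-h\le1$. Hence $y\ge W$, and Step 2 applies.

Put $u=(\lambda-R)/y$, so that $Y_{t-1}(p)=y(1-u)$. Since $0\le\lambda\le(y+Rt)/k\le y/k+dR$, we have
\[
|u|\le k^{-1}+dn^{-1/2}\le1/(2q).
\]
Now use \eqref{eq:pde}, the induction hypothesis and $\lambda-r\ge uy$:
\[
K_t(p)\le\big(a_{t-1}(1-u)^{-q}-qua_t\big)y^{-q}+\eta t\le a_ty^{-q}+\eta t .
\]
The last inequality holds because $a_{t-1}(1-u)^{-q}\le a_t(1+qu)$. This contradicts the choice of $p$.
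\end{proof}

\begin{theorem}\label{thm:grow}
Let $r=r(n)\to\infty$ with $D_r<n^d$, and put $w=r\sqrt n+ne^{-r/4}$, so that $w=o(D_r)$.

(i) If $(m-D_r)/w\to+\infty$, then w.h.p.\ $r\in\TO$.

(ii) If $(m-D_r)/w\to-\infty$, then w.h.p.\ $r\notin\TO$.
\end{theorem}

\begin{proof}
(i) Since $\sqrt{D_r}=O(w)$, Chebyshev's inequality gives $|\Omega|>D_r$ w.h.p.

(ii) Take $R=r$, $q=1$ and $\gamma=1/20$ in Proposition \ref{prop:main}. Then $I\ge I_r(1.9r)>0.258r$, so $(1+I)e^{-I}=O(e^{-r/4})$. Let $p_0=\min\{1,(D_r+W)/n^d\}$. At this sampling probability,
\[
\sigma(p_0)=p_0n^d-D_r+\E[D_r-\rho_r(\Omega)]=O(w).
\]
This follows from the proposition with $Y=W$ if $p_0<1$, and from \eqref{eq:boundary} if $p_0=1$. Since $n^d(p_0-p)\ge D_r-m$, Lemma \ref{lem:sprinkle} completes the proof.
\end{proof}

\begin{corollary}\label{cor:tau}
Suppose that $m/n\to\infty$ and that $p$ is bounded away from $1$. Put $r_0=n(1-\sqrt{1-p})$ if $d=2$, and $r_0=m/(dn-d+1)$ if $d\ge3$. Let $\omega\to\infty$ and $\Delta=\omega\,(r_0/\sqrt n+e^{-r_0/4})$. Then w.h.p.
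\[
\lfloor r_0-\Delta\rfloor\le\tau_\Omega<r_0+\Delta .
\]
In particular, if $m=o(n^{3/2})$ and $r_0$ is bounded away from the integers, then $\tau_\Omega=\lfloor r_0\rfloor$ w.h.p.
\end{corollary}

\begin{proof}
We may assume that $\omega$ grows so slowly that $\Delta=o(r_0)$. As a function of real $r$, $D_r$ equals $m$ at $r_0$ and has slope of order $n$ near $r_0$. Apply Theorem \ref{thm:grow} to $\lfloor r_0-\Delta\rfloor$ and to $\lceil r_0+\Delta\rceil$.
\end{proof}

\subsubsection{Fixed Rank}

Let $r$ be fixed, with $(d,r)\ne(2,1)$. In the excluded case the circuits are the cycles of a bipartite graph, and their appearance has no sharp threshold.

Write $Q_j(\mu)=\PP(\Poi(\mu)\ge j)$. The ratio $\mu Q_r(\mu)/Q_{r+1}(\mu)$ is the mean of $\Poi(\mu)$ conditioned to be at least $r+1$, and it increases strictly from $r+1$ to infinity. Since $dr>r+1$, we can define $\mu_c>0$ and $\lambda_{d,r}$ by
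\begin{equation}\label{eq:const}
\mu_cQ_r(\mu_c)=dr\,Q_{r+1}(\mu_c),\qquad\lambda_{d,r}=\frac{\mu_c}{Q_r(\mu_c)^{d-1}} .
\end{equation}
This is the average degree at the $r$-orientability threshold of random $d$-uniform hypergraphs \cite{FKP}. For example, $\lambda_{2,2}\approx3.588$, $\lambda_{2,3}\approx5.755$ and $\lambda_{3,1}\approx2.754$.

\begin{theorem}\label{thm:fixed}
Fix $(d,r)\ne(2,1)$ and $\lambda>0$, and let $m=\lambda n$.

(i) If $\lambda>\lambda_{d,r}$, then w.h.p.\ $r\in\TO$.

(ii) If $\lambda<\lambda_{d,r}$, then w.h.p.\ $r\notin\TO$.
\end{theorem}

\begin{proof}
\emph{Step 1: peeling.} We use the standard local analysis of cores \cite{Mol}. View $\Omega$ as a hypergraph whose vertices are the slices and whose edges are the observed entries. Let $\Omega^{(0)}=\Omega$. Let $\Omega^{(L+1)}$ consist of the edges of $\Omega^{(L)}$ all of whose vertices have degree at least $r+1$ in $\Omega^{(L)}$. By Lemma \ref{lem:degree}, every circuit of $\Omega$ lies in every $\Omega^{(L)}$.

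In a rooted hypertree, call every vertex \emph{$0$-firm}. Call a vertex \emph{$(L+1)$-firm} if it has at least $r$ child edges whose other $d-1$ vertices are all $L$-firm. A vertex of a hypergraph is $L$-firm if its ball of radius $L$ is a hypertree with an $L$-firm root. Suppose that the balls of radius $L$ in $\Omega\setminus\{e\}$ around the vertices of an edge $e$ are disjoint hypertrees. Then induction on $L$ shows that $e\in\Omega^{(L)}$ if and only if all these vertices are $L$-firm in $\Omega\setminus\{e\}$.

When $pn^{d-1}\to\lambda$, the balls of fixed radius around finitely many given vertices are w.h.p.\ disjoint hypertrees. They converge to independent Galton--Watson hypertrees in which each vertex has $\Poi(\lambda)$ child edges. By the second moment method, the proportion of $L$-firm vertices in each of the $d$ modes converges in probability to $\beta_L$, where
\[
\beta_0=1,\qquad\mu_L=\lambda\beta_L^{d-1},\qquad\beta_{L+1}=Q_r(\mu_L).
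\]
The same holds after the edges of one slice are deleted. The sequence $\mu_L$ decreases to the largest root $\mu$ of $\mu=\lambda Q_r(\mu)^{d-1}$.

\emph{Step 2: the root.} We claim that $\mu=\mu_c$ if $\lambda=\lambda_{d,r}$, and $\mu>\mu_c$ if $\lambda>\lambda_{d,r}$. It suffices to show that $x/Q_r(x)^{d-1}$ is strictly increasing for $x\ge\mu_c$. Its derivative is positive exactly when $(d-1)r\,z(x)<1$, where $z(x)=\PP(\Poi(x)=r)/Q_r(x)$. As $z$ is decreasing, we need only check $x=\mu_c$. For $Z\sim\Poi(\mu_c)$, the hazard rate $\PP(Z=j)/\PP(Z\ge j)$ increases strictly in $j$. Comparison with a geometric variable gives
\[
(d-1)r=\E[Z-r\mid Z\ge r+1]<1/z(\mu_c),
\]
as required.

\emph{Step 3: proof of (i).} The matroid rank of a set is at most $r$ times the number of vertices that it meets. We have $\E|\Omega^{(L+1)}|=(\lambda\beta_{L+1}^d+o(1))n$. A vertex met by $\Omega^{(L+1)}$ has at least $r+1$ edges in $\Omega^{(L)}$, which has probability at most $Q_{r+1}(\mu_L)+o(1)$. Letting $L\to\infty$, we obtain
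\[
\liminf_{n\to\infty}\frac{\E\,s_r(\Omega)}n\ge\mu Q_r(\mu)-dr\,Q_{r+1}(\mu)>0,
\]
because $\mu>\mu_c$. Changing one entry changes $s_r$ by at most one, so the Efron--Stein inequality gives $\operatorname{Var}s_r(\Omega)=O(n)$. Hence $s_r(\Omega)>0$ w.h.p.

\emph{Step 4: the critical value.} Now set $\lambda=\lambda_{d,r}$ and $p_n=\lambda/n^{d-1}$. Let $\sigma_n$ and $h_n$ be the functions in \eqref{eq:russo} for $[n]^d$. We show that $\sigma_n(p_n)=o(n)$.

Sample $[n]^d$ with probability $p_{n-1}$. Fix $L$ and a slice $v$, and let $A$ be the part of $\Omega$ outside $v$. Let $G$ be the set of entries of $v$ whose other $d-1$ vertices are $L$-firm in $A$. The set $G$ depends only on $A$, and $|G|/n^{d-1}\to\beta_L^{d-1}>0$ in probability.

W.h.p.\ the ball of radius $L+1$ around $v$ in $\Omega$ is a hypertree. In that case the observed entries of $v$ outside $G$ do not belong to $\Omega^{(L)}$. They lie in no circuit, so $s_r(\Omega)=s_r(A\cup(\Omega\cap G))$. In all cases $s_r(\Omega)-s_r(A)$ is at most the degree of $v$, which has bounded second moment. So events of probability $o(1)$ contribute $o(1)$ to its mean.

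Apply \eqref{eq:slice} conditionally on $A$. Both binomial variables converge to $\Poi(\mu_L)$. The quantity $h$ in that lemma is at most
\[
\frac1{|G|}\sum_{e\in v}\PP\big(e\in\cl(\Omega\setminus\{e\})\mid A\big),
\]
and the sum here has mean $n^{d-1}h_n(p_{n-1})$. Therefore
\[
\E[s_r(\Omega)-s_r(A)]\le\alpha_Lh_n(p_{n-1})+o(1),\qquad
\alpha_L=\frac{\mu_LQ_r(\mu_L)-rQ_{r+1}(\mu_L)}{\beta_L^{d-1}Q_r(\mu_L)} .
\]
By Step 2 and \eqref{eq:const}, $\alpha_L\to\lambda(d-1)/d$ as $L\to\infty$.

Pass from $[n]^d$ to $[n-1]^d$ by deleting one slice in each mode. By \eqref{eq:incr}, the redundancy lost with a slice can only be smaller once other slices have been deleted. Since $L$ is arbitrary,
\begin{equation}\label{eq:down}
\sigma_n(p_{n-1})-\sigma_{n-1}(p_{n-1})\le(d-1)\lambda\,h_n(p_{n-1})+o(1).
\end{equation}
On the other hand, $n^d(p_{n-1}-p_n)\to(d-1)\lambda$, so convexity gives
\begin{equation}\label{eq:up}
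\sigma_n(p_{n-1})-\sigma_n(p_n)\ge(d-1)\lambda\,h_n(p_n)-o(1).
\end{equation}

Now $h_n(p)$ is the mean of a $[0,1]$-valued function, not depending on $p$, of a $\Bin(n^d-1,p)$ variable. For $p=p_n$ and $p=p_{n-1}$ these binomial laws have means differing by $O(1)$ and variances of order $n$, so their total variation distance is $o(1)$. Thus $h_n(p_{n-1})-h_n(p_n)=o(1)$. Subtracting \eqref{eq:up} from \eqref{eq:down} yields $\sigma_n(p_n)\le\sigma_{n-1}(p_{n-1})+o(1)$, and so $\sigma_n(p_n)=o(n)$.

\emph{Step 5: proof of (ii).} Since $s_r(\Omega)\ge|\Omega|-drn$, Step 4 implies $\lambda_{d,r}\le dr$. For $\lambda<\lambda_{d,r}$, Lemma \ref{lem:sprinkle} with $p_0=\lambda_{d,r}/n^{d-1}$ now gives $\PP(r\in\TO)=o(1)$.
\end{proof}

\section{Completion with Unknown Rank}\label{sec:complete}

We now ask when rank minimization recovers the data as well as its rank. For tensors we use two known results. The first is the complex case of \cite[Theorem 1.1]{HT} for ranks one and two, in a slightly weaker form.

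\begin{lemma}\label{lem:HT}
Let $d\ge3$, fix $\epsilon>0$, and let $m\ge(1+\epsilon)n\log n$. Then w.h.p.\ $\Omega$ has the following property. For $j=1,2$, a generic tensor of rank $j$ is its only complex completion of rank at most $j$.
\end{lemma}

The second is Theorem 1.5 of Massarenti and Mella \cite{MM}, written for affine cones. Their conclusion concerns secant planes, and is equivalent to the one below by the trisecant lemma. Its use in tensor completion follows \cite{HT}.

\begin{lemma}\label{lem:MM}
Let $V\subseteq\CC^N$ be an irreducible cone that lies in no hyperplane and whose projectivization has a generically finite Gauss map. Suppose that the sums of $r+1$ points of $V$ form a set of dimension $(r+1)\dim V$. Then a generic sum of $r$ points of $V$ has only one such decomposition, up to order.
\end{lemma}

The next lemma turns finite completability at rank $r+1$ into uniqueness at rank $r$. Its matrix case is a version of the stress-kernel argument of \cite{SC,KTT}.

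\begin{lemma}\label{lem:unique}
Let $r=r^*$ and suppose that $\rho_{r+1}(\Omega)=D_{r+1}$. If $d=2$, assume $r<n$. If $d\ge3$, assume that $\Omega$ has the property in Lemma \ref{lem:HT}. Then with probability one $\cU$ is the only completion of rank at most $r$.
\end{lemma}

\begin{proof}
Let $d=2$ and $\cU=\mathbf X\mathbf Y^\top$, and let $\mathbf X'\mathbf Y'^\top$ be a completion, where all factors have $r$ columns. The tangent space of $V_r(\Omega)$ at the generic point $\cU_\Omega$ consists of the restrictions of the matrices $\mathbf X\mathbf A^\top+\mathbf B\mathbf Y^\top$. It contains the image of the differential of the parametrization at $(\mathbf X',\mathbf Y')$.

Take new generic vectors $\mathbf x,\mathbf y$ and a column $\mathbf z$ of $\mathbf Y'$. By the above, some matrix
\[
\mathbf x\mathbf z^\top-\mathbf X\mathbf A^\top-\mathbf B\mathbf Y^\top
\]
vanishes on $\Omega$. This matrix is tangent to the rank-$(r+1)$ matrices at the generic point $\cU+\mathbf x\mathbf y^\top$. By hypothesis, restriction to $\Omega$ is injective on that tangent space, so the matrix is zero. Multiply it on the left by a row vector that annihilates $\mathbf X$ but not $\mathbf x$. This shows that $\mathbf z$ lies in the column space of $\mathbf Y$, so the completion has the form $\mathbf X''\mathbf Y^\top$. The hypothesis forces at least $r+1$ observed entries in each row, and any $r$ rows of $\mathbf Y$ are independent. Hence $\mathbf X''=\mathbf X$.

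Let $d\ge3$ and $V=V_1(\Omega)$. This cone is irreducible and contains the coordinate axes. Since $\dim V\le D_1$ and $D_{r+1}=(r+1)D_1$, the dimension hypothesis of Lemma \ref{lem:MM} holds.

We check the Gauss map. Let $H\subseteq\CC^\Omega$ be the space of functions $f_1(x_1)+\dots+f_d(x_d)$. Then $V$ is the closure of the torus $\exp(H)$, and its tangent space at a point $z$ of this torus is $zH$, with coordinatewise multiplication. If the Gauss map is not generically finite, then $gH=H$ for some nonconstant $g$. So $H$ is stable under multiplication by every polynomial in $g$, and in particular by the indicator of a nonempty proper subset $\Omega_1\subset\Omega$. Hence exchanging the $\Omega_1$-coordinates of two points of $\exp(H)$ gives two points of $\exp(H)$ with the same sum.

Apply this to the restrictions of two generic rank-one tensors $u,u'$. We obtain rank-one tensors $w,w'$ with $(w+w')_\Omega=(u+u')_\Omega$. Moreover $w\notin\{u,u'\}$, since $u$ and $u'$ differ in every entry. The rank-two property gives $w+w'=u+u'$. This contradicts the uniqueness of generic rank-two decompositions for $d\ge3$ \cite{Kru}.

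So Lemma \ref{lem:MM} applies. The summands of any completion of rank at most $r$ agree on $\Omega$, up to order, with those of $\cU$. By the rank-one property they agree everywhere.
\end{proof}

\begin{definition}
Let $\lambda_*=\lambda_*(n,r)>r$ be the solution of $I_r(\lambda_*)=\log n$, and put $m_*(r)=\max\{D_r,n\lambda_*\}$.
\end{definition}

\begin{theorem}\label{thm:complete}
Fix $d\ge2$ and $0<\epsilon<1$. Let $r^*=r=r(n)\ge1$ be any sequence with $D_r\le n^d$.

(i) If $m\ge(1+\epsilon)m_*(r)$, then w.h.p.\ $r\in\SO$ and, with probability one, $\cU$ is the unique completion of minimum rank.

(ii) If $m\le(1-\epsilon)m_*(r)$, then w.h.p.\ $r\notin\SO$, so that with probability one there are infinitely many completions of rank at most $r$.
\end{theorem}

\begin{proof}
(i) Write $m_*=m_*(r)$, and define $R$ by $dRn-c_r=(1+\epsilon/2)m_*$. Then $R\ge r$, $R=O(m_*/n)$ and $dR\ge(1+\epsilon/2)\lambda_*$. Apply Proposition \ref{prop:main} with $q=2d$ and with $\gamma$ so small that $(1-\gamma)(1+\epsilon/2)\ge1+\epsilon/4$.

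We have $Y\ge\epsilon m_*/2$ and $m_*\le n^d$. Hence $W/Y=O(n^{-1/2})$ and $W(W/Y)^q=O(n^{-1/2})$. Since $I_r(x)/x$ is increasing, $I\ge(1+\epsilon/4)\log n$. All three terms in the proposition are therefore $o(1)$, and Markov's inequality gives $\rho_r(\Omega)=D_r$ w.h.p.

Next we show that $m_*(r+1)\le(1+o(1))m_*$. We have $\lambda_*-r\ge\log n$, so $D_{r+1}\le D_r+dn\le(1+o(1))m_*$. For fixed $\xi>0$ and $x=(1+\xi)\lambda_*$, the convexity of $I_r$ and the identity $\partial_rI_r(x)=-\log(x/r)$ give
\[
I_{r+1}(x)\ge\log n+\xi(\lambda_*-r)-\log\big((1+\xi)(1+\lambda_*-r)\big)\ge\log n
\]
for large $n$. Thus $\lambda_*(n,r+1)\le(1+o(1))\lambda_*$, as claimed.

The first part of the proof, with $\epsilon/2$ in place of $\epsilon$, now shows that $\rho_{r+1}(\Omega)=D_{r+1}$ w.h.p. For $d=2$, the bound $m\le n^2$ ensures $r+1<n$ here. Since $m\ge(1+\epsilon)n\log n$, Lemmas \ref{lem:HT} and \ref{lem:unique} complete the proof.

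(ii) By passing to subsequences we may treat two cases separately. Suppose first that $m\le(1-\epsilon/2)D_r$. We have $\rho_r(\Gamma)=(1-o(1))D_r$, by Lemma \ref{lem:BC} when $d\ge3$. So w.h.p.\ $|\Omega|<\rho_r(\Gamma)$, and $r\notin\SO$.

Otherwise $m_*=n\lambda_*$ and $(1-\epsilon)\lambda_*>(1-\epsilon/2)r$. Then $\lambda'=(1-\epsilon/2)\lambda_*$ exceeds $r$, and $\lambda_*=O(\log n)$. By monotonicity we may increase $p$ to $\lambda'/n^{d-1}$. By Stirling's formula, a given slice then has exactly $r-1$ observed entries with probability
\[
e^{-I_r(\lambda')}n^{-o(1)}\ge n^{-1+\epsilon/2-o(1)} .
\]
The $n$ slices of one mode are sampled independently, so w.h.p.\ one of them has fewer than $r$ observed entries. Its $r$ parameters can be moved along a line without changing $\cU_\Omega$. This motion changes $\cU$, by the proof of Lemma \ref{lem:degree} and the bound $r\le n^{d-1}$. Hence $r\notin\SO$.
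\end{proof}

\section{Conclusions}\label{sec:concl}

We have located the number of random entries at which a low-rank completion begins to certify the rank of generic data, for square matrices and for CP tensors with equal sides. At growing rank it is the number of degrees of freedom, and at fixed rank it is the orientability threshold. The same comparison of slices gives the threshold for recovering the data without knowing its rank.

The results are information-theoretic and provide no efficient algorithm. Below the certification threshold, a misleading completion exists with probability one over $\CC$, while over $\mathbb R$ we show this only on an open set of data. We do not claim that the window in Theorem \ref{thm:grow} is optimal. The vector-rank models of \cite{AWA} (multi-view, Tucker and tensor-train) are not treated here.

\end{document}
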